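# Spectral Radius Regularization with Non-Smooth Activations: A Sharp Convergence Threshold and Arbitrary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral radius regularization trains a neural network by differentiating the largest absolute eigenvalue of the Hessian of its loss. Its original convergence analysis assumes five continuous derivatives, but it is run on ReLU networks. We determine how smooth the activation must be. Among piecewise analytic activations, the objective converges along bounded runs, for all networks and data sets, if and only if the activation is twice continuously differentiable. For ReLU, we show that the objective places no restriction on the dynamics. Given any function and any inward-pointing vector field on $\mathbb R^m$, we construct a data set for a network with $m+2$ hidden units on which the objective approximates the function while the iterates follow the vector field. The construction works for any given batch size and all sufficiently weak regularization, and the data can be fitted exactly. In particular, the method can cycle forever, or climb the spectral radius it is meant to reduce.

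## 1 Introduction

Penalizing curvature is a direct way to search for flat minima. Sandler, Klabjan and Luo (2021) add the spectral radius of the Hessian to the training loss and compute its gradient with Hessian-vector operations. They state an almost sure convergence theorem for losses of class $C^5$. Their digit classifier and their chest X-ray model use ReLU, so neither is covered by that theorem.

For ordinary stochastic gradient descent (SGD), such a mismatch is harmless. Backpropagation can be wrong at a kink, yet the loss converges along bounded runs (Bolte and Pauwels, 2021). Here, we ask whether the same is true with the penalty. How smooth must the activation be, and what can the algorithm do when it is less smooth?

A kink makes the penalty discontinuous, but this alone does not answer the question. In the examples we construct, the mean update is still the exact gradient of the objective almost everywhere, and each sample causes only a small jump. We must show that the iterates cross the jumps repeatedly and that the effects do not cancel. We must also do so by choosing only the training data, while every weight is trained.

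Our contributions are as follows.

- We prove that $C^2$ is the exact smoothness threshold. Convergence fails for every piecewise analytic activation outside $C^2$, including the continuously differentiable ELU, softsign and squared ReLU. Sufficiency follows from existing non-smooth theory; necessity is new.
- We prove that, for fully connected ReLU networks with one hidden layer, the objective and the dynamics can be prescribed independently.
- We obtain cycles with four hidden units and ascent with three. These behaviors persist on arbitrarily large data sets and under small perturbations of the data.

Section 2 reviews related work, and Section 3 defines the algorithm. Section 4 states the results and outlines their proofs. Section 5 gives examples. The appendices contain the full proofs.

## 2 Related Work

Davis et al. (2020) proved convergence of the stochastic subgradient method for locally Lipschitz definable functions. Bolte and Pauwels (2021) extended this to the output of automatic differentiation by introducing conservative fields. Our positive result applies their theorems. Our negative results concern discontinuous objectives, to which those theorems do not apply.

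The discontinuity of derivative penalties is known. Etmann (2019) described the jumps caused by double backpropagation in ReLU networks and argued that averaging over samples alleviates them. Unlu and Aitchison (2020) avoided ReLU in a gradient penalty because differentiation misses the point mass in its second derivative. Dauphin et al. (2024) connected the sensitivity of gradient penalties to the choice of activation with a neglected part of the Hessian. These are the closest precedents we know. They identify the missing terms, whereas we determine what their omission can do to the iterates.

Other differentiation rules can also produce fields that are not gradients. Bolte et al. (2021) exhibited cycles and Lorenz-like behavior for implicit differentiation when an invertibility condition fails. Gygax and Zenke (2025) showed that surrogate gradients for spiking networks need not come from any loss. Our ReLU construction uses a standard architecture and the true derivatives away from the kinks.

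We borrow three ideas. The first is the reduction of training to slow motion along a manifold of minima, as in Li et al. (2022). The second is approximation by ridge functions (Cybenko, 1989). The third is oscillation between two fields whose equilibria lie on the wrong sides of a switching surface (see di Bernardo et al., 2008).

## 3 Algorithm

| Variable | Definition |
|---|---|
| $w$ | weights |
| $N$, $b$ | number of samples and batch size |
| $f_B$, $f$ | mean loss on a batch $B$ and on all samples |
| $H_B$, $\rho_B$ | Hessian of $f_B$ and its spectral radius |
| $\mu>0$, $K\ge 0$ | regularization strength and threshold |
| $\sigma$ | activation |

*Table 1: Variable definitions.*

Batches are independent, uniformly random subsets of size $b$. The algorithm computes the spectral radius on each batch, so its objective is

$$g(w)=f(w)+\mu\,\mathbb E_B\max\{0,\rho_B(w)-K\}.$$

For full batches, meaning $b=N$, this is the objective of Sandler et al. (2021).

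### 3.1 Update Rule

Let $\lambda_B$ be an eigenvalue of $H_B$ of largest modulus, with unit eigenvector $v_B$. Ties are broken by any measurable rule. Set

$$\nabla\rho_B=\operatorname{sgn}(\lambda_B)\,v_B^T\nabla H_B\,v_B,\qquad p_B=\nabla f_B+\mu\,\mathbf 1(\rho_B>K)\nabla\rho_B,\qquad \bar p=\mathbb E_B\,p_B .$$

The iteration is

$$w_{k+1}=w_k-\alpha_k\big(p_{B_k}(w_k)+\mathrm{err}_k\big),\qquad \|\mathrm{err}_k\|\le\varepsilon_k .$$

The error term allows an inexact eigenvector. In all our counterexamples, $\lambda_B$ is positive, simple and strictly dominant.

### 3.2 Gradients of the Regularization Term

Software differentiates a piecewise activation using the piece that contains the current preactivation. Accordingly, $\nabla f_B$, $H_B$ and $\nabla H_B$ denote derivatives with the piece used by each unit on each sample held fixed. At a breakpoint we use the left piece. This is what the operator of Pearlmutter (1994), and its second-order extension by Sandler et al., compute.

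To see the effect, consider a ReLU network $c+\sum_j a_j\sigma(u_j\cdot\bar x)$, where $\bar x=(x,1)$. On a single, exactly fitted sample, the squared loss has

$$\rho=1+\sum_j\chi_j\big(a_j^2\|\bar x\|^2+(u_j\cdot\bar x)^2\big),\qquad \chi_j=\mathbf 1(u_j\cdot\bar x>0).$$

We call $\chi_j$ a *gate*. When it switches, $\rho$ jumps by $a_j^2\|\bar x\|^2$. A closed path can therefore open a gate where the jump is large and close it where the jump is small. The net gain can compensate for descent along the rest of the path.

## 4 Algorithm Convergence Analysis

We make the following assumptions.

**A1.** The activation is continuous and has finitely many breakpoints. On each closed interval they determine, including the unbounded ones, it agrees with a function analytic near that interval.

**A2.** The network $F(w,x)$ is a finite composition of sums, products and $\sigma$. The loss on a sample $(x,y)$ is $\frac12(F(w,x)-y)^2$.

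**A3.** The steps $\alpha_k>0$ and tolerances $\varepsilon_k\le1$ are deterministic, with

$$\varepsilon_k\to0,\qquad \sum_k\alpha_k=\infty,\qquad \tau:=\sum_k(\alpha_k^2+\alpha_k\varepsilon_k)<\infty .$$

Every such schedule has arbitrarily small $\tau$ once enough initial terms are deleted.

First, we need a confinement lemma that permits a discontinuous mean update.

**Lemma 4.1.** *Let the real functions $\psi_1,\dots,\psi_L$ and the map $\pi$ be smooth on an open set $O$, and suppose $U=\{w\in O:\max_j\psi_j(w)\le4\}$ is compact. Suppose $\nabla\psi_j\cdot\bar p\ge0$ at each point of $U$ where $\psi_j\ge1$. Let $0<\eta<1$. If $\tau$ is small enough and $\max_j\psi_j(w_1)\le1$, then with probability at least $1-\eta$ all iterates lie in $U$ and*

$$\Big\|\pi(w_l)-\pi(w_k)+\sum_{i=k}^{l-1}\alpha_i\,D\pi(w_i)\,\bar p(w_i)\Big\|\le\eta\qquad\text{for all }k<l .$$

*For full batches, the conclusion holds surely.*

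This follows from Taylor expansion and a maximal inequality. Next, we treat the two sides of the threshold.

**Lemma 4.2.** *Suppose $\sigma\in C^2$. Almost surely on the event that the iterates are bounded, $g(w_k)$ converges.*

We verify that the update belongs to a conservative field for $g$, and then apply the results of Bolte and Pauwels and of Davis et al.

**Lemma 4.3.** *Suppose $\sigma\notin C^2$, and consider the residual unit*

$$F(w;t,x)=a\big(t+\sigma(u\cdot x)\big),\qquad w=(a,u)\in\mathbb R\times\mathbb R^2 .$$

*For every $K$ and all sufficiently small $\mu$, there are a finite data set and an open ball of initial weights with the following property. Whenever $\tau$ is small enough, the full-batch iterates are bounded and $g(w_k)$ does not converge.*

We start from a nondegenerate minimum and add one sample whose breakpoint passes close to it. The objective splits into two smooth branches. We arrange that the minimum of each branch lies where the other branch is in use.

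Together, these two lemmas give the threshold.

**Theorem 4.1.** *Under A1–A3, the following are equivalent.*

1. *The activation is twice continuously differentiable.*
2. *For every network, data set, batch size, $\mu$, $K$, schedule and initialization, $g(w_k)$ converges almost surely on the event that the iterates are bounded.*

For ReLU, much more is true. We now use a fully connected network with one hidden layer of $m+2$ units. All weights and biases are trained.

**Theorem 4.2.** *Let $m\ge1$, $0\le K<1$ and $0<\eta<1$. Fix a batch size, or use full batches. Let $h:\mathbb R^m\to\mathbb R$ and $\xi:\mathbb R^m\to\mathbb R^m$ be locally Lipschitz, with $Z\cdot\xi(Z)<0$ for $1\le\|Z\|\le2$.*

*There are constants $\kappa,\Lambda,\mu_0>0$ and $g_*$, a smooth map $\pi$ from an open set of weights to $\mathbb R^m$, and arbitrarily large finite data sets with the following properties. For every $\mu\le\mu_0$, there are a compact set $U$ and an open set $U_0\subset U$. The image $\pi(U)$ is the closed ball of radius $2$, and each point of the open unit ball is the image of a point of $U_0$ with zero loss. Moreover:*

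*(a) On $U$, we have $f=O(\mu^2)$. Every batch Hessian has one eigenvalue in $[1,\frac54]$ and all others in $[-\frac14,\frac14]$.*

*(b) On $U$,*

$$\left|\frac{g(w)-\mu g_*}{\mu\Lambda}-h(\pi(w))\right|\le\eta,\qquad \left\|\frac{-D\pi(w)\,\bar p(w)}{\kappa\mu}-\xi(\pi(w))\right\|\le\eta .$$

*(c) Suppose $w_1\in U_0$ and $\tau$ is small enough. Put $Z_k=\pi(w_k)$ and $\Delta_k=\kappa\mu\alpha_k$. With probability at least $1-\eta$, and surely for full batches, all iterates lie in $U$ and*

$$\Big\|Z_l-Z_k-\sum_{i=k}^{l-1}\Delta_i\,\xi(Z_i)\Big\|\le\eta\Big(1+\sum_{i=k}^{l-1}\Delta_i\Big)\qquad\text{for all }k<l .$$

*Properties (a)–(c) persist if each input and label is moved by at most $\mu^2$.*

No relation between $h$ and $\xi$ is assumed. The objective looks like $h$, while the algorithm integrates $\dot Z=\xi(Z)$.

The proof, in Appendix B, places small clusters of samples on kinks shared by two units of opposite sign. The outputs of these units cancel, so crossing a cluster costs no loss. Their contributions to the curvature add. By choosing the points of a cluster, we prescribe how its active fraction depends on position. This fraction acts on the output weights, which in turn act on the hidden weights. The result is a damped second-order equation with an arbitrary force. One further degree of freedom sets the value of the objective.

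## 5 Examples

We take $\tau$ small enough that $\Delta_k\le\eta$, and interpolate the $Z_k$ linearly with time increments $\Delta_k$. By part (c) and Grönwall's inequality, this path stays within $C_T\eta$ of the solution of $\dot Z=\xi(Z)$ through any given $Z_k$ for the next $T$ units of time. The constant $C_T$ depends only on $T$ and $\xi$. The conclusions below hold on the event in (c).

### 5.1 Cycles

Take four hidden units, with

$$\xi(Z)=\big(\tfrac14-\|Z\|^2\big)Z+(-Z^{(2)},Z^{(1)}),\qquad h(Z)=Z^{(1)} .$$

The flow rotates at unit angular speed and attracts the annulus $0.4\le\|Z\|\le0.6$ to the circle of radius $\frac12$. Choose $T\ge2\pi$ so that, from time $T$ on, the image of this annulus lies in $0.45\le\|Z\|\le0.55$. Choose $\eta$ with $\max\{1,C_{T+1}\}\eta\le0.05$.

Start in the annulus and divide the run into windows of length between $T$ and $T+1$. By induction, every window starts in the annulus. In every window, the first coordinate reaches both $0.35$ and $-0.35$. Part (b) gives

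$$\limsup_k g(w_k)-\liminf_k g(w_k)\ge\Lambda\mu/2 .$$

It also shows that $\|\bar p(w_k)\|$ stays bounded away from zero. Thus the objective does not converge and its computed gradient does not vanish, although the steps tend to zero.

### 5.2 Ascent

Take three hidden units and full batches, with $h(Z)=-Z^2$ and $\xi(Z)=-Z$. Start from a zero-loss point with $Z_1=0.9$. Without regularization, gradient descent would remain there.

With regularization, each window of length between $1$ and $2$ multiplies $|Z|$ by at most $e^{-1}$, up to an error $O(\eta)$. Hence $\limsup_k|Z_k|=O(\eta)$. Since $\rho=K+(g-f)/\mu$, parts (a) and (b) give, for small $\eta$ and $\mu$,

$$\liminf_k\rho(w_k)\ge\rho(w_1)+\Lambda/2 .$$

The regularizer makes the network permanently sharper, by an amount that does not shrink as $\mu\to0$.

### 5.3 Data Set Size

The constants in Theorem 4.2 do not depend on the size of the data set, and a small perturbation makes all samples distinct. Each sample's share of the objective can therefore be arbitrarily small while the cycle or the ascent remains. Averaging over many samples can make the objective look smooth without making the update follow its slope.

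## 6 Conclusion

We showed that spectral radius regularization has a general convergence guarantee exactly when the activation is $C^2$. Softplus, GELU, SiLU and tanh qualify. ReLU, leaky ReLU, ELU, softsign and squared ReLU do not. With ReLU, the algorithm can follow any inward-pointing vector field, regardless of its objective.

These are worst-case results for the squared loss. The data sets are designed, and the amplitude $\Lambda$ is small, although it is independent of $\mu$ and $N$. We have not shown that cycles occur on natural data, and the results do not contradict the experiments of Sandler et al. They show that a convergence theorem for ReLU networks needs further assumptions or a different update.

# Appendices

## A Convergence Analysis Proofs

### A.1 Confinement

We first prove Lemma 4.1.

*Proof.* The updates are bounded on $U$, and $\alpha_k\le\sqrt\tau$. For small $\tau$, a step from $U$ therefore stays in a fixed compact subset of $O$.

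Let $\psi$ be one of the $\psi_j$ or a coordinate of $\pi$. Up to and including the first step that leaves $U$, Taylor expansion gives

$$\psi(w_{k+1})-\psi(w_k)=-\alpha_k\nabla\psi(w_k)\cdot\bar p(w_k)+r_k .$$

Here $r_k$ is a martingale difference of size $O(\alpha_k)$ plus a term $O(\alpha_k^2+\alpha_k\varepsilon_k)$. By Doob's maximal inequality, the supremum of the stopped partial sums of $r_k$, in absolute value, tends to zero in probability as $\tau\to0$. For full batches there is no martingale term.

We may thus assume that all sums of consecutive remainders have norm at most $\eta$, for $\pi$ and for each $\psi_j$. Suppose the iterates leave $U$ with $\psi_j>4$. After the last earlier time at which $\psi_j\le1$, every drift term is non-positive. The exit value is then at most $1+O(\sqrt\tau)+\eta<4$, a contradiction. ∎

### A.2 Twice Differentiable Activations

Next, we prove Lemma 4.2. Let $D$ be a locally bounded set-valued map with closed graph and nonempty values. It is *conservative* for a locally Lipschitz map $\varphi$ if, along every absolutely continuous curve $z$ and at almost every time, $\frac{d}{dt}\varphi(z)=V\dot z$ for all $V\in D(z)$. "Definable" refers to the o-minimal structure generated by restricted analytic functions. We use three published facts.

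1. Clarke subdifferentials of locally Lipschitz definable functions are conservative. Conservativity is preserved by the sum rule, the chain rule, stacking of coordinates and convex hulls (Bolte and Pauwels, 2021, Sections 2 and 3).
2. If a real function $\varphi$ and its conservative field $D$ are definable, then $\varphi$ takes finitely many values on $\{w:0\in D(w)\}$ (ibid., Section 4.4).
3. Let $D$ be locally bounded, with closed graph and nonempty convex values. Let $\varphi$ be continuous, bounded below, and take finitely many values on $\{0\in D\}$. Suppose $\varphi$ is non-increasing along solutions of $\dot z\in-D(z)$, and non-constant along those with $0\notin D(z(0))$. Consider a bounded sequence $w_{k+1}=w_k-\alpha_k(d_k+n_k)$ with $d_k\in D(w_k)$, steps as in A3, and $\sum_k\alpha_kn_k$ convergent. Then $\varphi(w_k)$ converges (Davis et al., 2020, Theorem 3.2).

*Proof.* It suffices to work on the event $\sup_k\|w_k\|\le R$ for each integer $R$. Outside a sufficiently large interval, replace $\sigma$ by its quadratic Taylor polynomials at the endpoints. This changes nothing on that event and makes $\sigma$ definable.

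The functions $\sigma,\sigma',\sigma''$ are locally Lipschitz. Each entry of $H_B$ is a finite composition of these functions with sums and products. The tensor $\nabla H_B$ results from applying the chain rule to this formula, and a one-sided value of $\sigma'''$ belongs to the Clarke subdifferential of $\sigma''$.

The function $H\mapsto\max\{0,\|H\|-K\}$ is convex and semialgebraic. At $H_B$, it has the subgradient $\mathbf 1(\rho_B>K)\operatorname{sgn}(\lambda_B)v_Bv_B^T$. By Fact 1, $\bar p$ is a selection of a definable, convex-valued conservative field $D$ for $g$.

Along solutions of $\dot z\in-D(z)$, we have $\frac{d}{dt}g(z)=-\|\dot z\|^2$ almost everywhere. A solution with $0\notin D(z(0))$ is not constant, so the descent conditions hold. Fact 2 supplies the condition on critical values.

Finally, put $n_k=p_{B_k}(w_k)-\bar p(w_k)+\mathrm{err}_k$. Stopped upon leaving the ball of radius $R$, the series $\sum_k\alpha_kn_k$ is an $L^2$-bounded martingale plus an absolutely convergent series. It converges almost surely, and Fact 3 applies. ∎

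### A.3 All Other Activations

We now prove Lemma 4.3. Samples may carry rational masses, which are realized by repetition.

*Proof.* Let $z_0$ be a breakpoint at which $\sigma$ is not $C^2$. Let $\sigma_\pm$ be the adjacent analytic pieces, and put $s=\sigma_+-\sigma_-$. Then $s(z_0)=0$, while $s_1=s'(z_0)$ and $s_2=s''(z_0)$ are not both zero. Choose a non-breakpoint $z_1\ne0$ with $\sigma'(z_1)\ne0$. Set

$$w_*=(1,(0,1)),\qquad x_0=(1,z_0),\qquad n=(0,x_0),\qquad e_a=(1,0,0).$$

An *anchor* is a sample with $x=(x_1,z_1)$, labeled by its output at $w_*$. Its output gradient there is

$$\big(t+\sigma(z_1),\ \sigma'(z_1)x_1,\ \sigma'(z_1)z_1\big).$$

These vectors fill an affine plane missing the origin, so the lines they span are dense among all lines through the origin.

For a weighted set of anchors, let $A$ be the Hessian of the loss at $w_*$. When its leading eigenvalue is simple, let $v(w)$ be the leading unit eigenvector of the Hessian nearby. Define

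$$J[\varphi](w)=v(w)^T\nabla^2\varphi(w)\,v(w),\qquad \varphi_1(w)=a(a-1)\,s(u\cdot x_0),\qquad \mathbf j=\nabla J[\varphi_1](w_*).$$

**Step 1: the anchors.** We find three anchors such that $A\succ0$, its leading eigenvalue is simple and exceeds $K$, and some $c\in\operatorname{span}\{s_1n,\mathbf j\}$ satisfies

$$n\cdot c>0>n^TA^{-1}c. \tag{1}$$

Begin with one anchor whose $x$ is neither parallel nor orthogonal to $x_0$, and for which $T=t+\sigma(z_1)$ is large. Then $v=v(w_*)$ is parallel to $(T,\sigma'(z_1)x)$. Hence $v_a\ne0$, $n\cdot v\ne0$, and $e_a,n,v$ are linearly independent. We claim that there are $c$ in the stated span and a unit vector $e\perp v$ with

$$n\cdot c>0>(e\cdot n)(e\cdot c). \tag{2}$$

Suppose first that $s_1=0$. The Taylor expansion of $\varphi_1$ at $w_*$ starts with $\frac12s_2(a-1)(n\cdot(w-w_*))^2$. Thus

$$\mathbf j=s_2\big[(n\cdot v)^2e_a+2v_a(n\cdot v)\,n\big].$$

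Choose $c=\pm\mathbf j$ with $n\cdot c>0$. The vectors $c,n,v$ are independent, so $e$ exists.

Suppose instead that $s_1\ne0$. On the line $u=(0,1)$, the Hessian has blocks

$$H_{aa}=T^2,\qquad H_{ua}=(2a-1)T\sigma'(z_1)x,\qquad H_{uu}=O(T).$$

Its leading eigenvector is $(1,(2a-1)\sigma'(z_1)x/T)+O(T^{-2})$, and this expansion may be differentiated in $a$. On the same line,

$$J[\varphi_1]=2(2a-1)s_1v_a(n\cdot v)+a(a-1)s_2(n\cdot v)^2 .$$

Therefore $e_a\cdot\mathbf j=8s_1\sigma'(z_1)(x\cdot x_0)/T+O(T^{-2})\ne0$. Since $e_a\cdot n=0$, the span contains a nonzero vector $c_\perp\perp n$. Neither $c_\perp$ nor $n$ is parallel to $v$. Choose $e\perp v$ with $(e\cdot n)(e\cdot c_\perp)\ne0$, and choose the sign of $c_\perp$ to make this product negative. Adding a small positive multiple of $n$ to $c_\perp$ gives (2).

Now add a second anchor whose gradient is nearly parallel to $v\times e$. Replace $e$ by the nearby unit normal to the two gradients, which preserves (2). Add a third anchor with an independent gradient. Give the three anchors masses proportional to $1,\gamma,\gamma^2$.

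Writing $A^{-1}$ in the basis dual to their gradients shows that $\gamma^2A^{-1}$ tends to a positive multiple of $ee^T$ as $\gamma\to0$. The leading eigenvalue remains simple, and $\mathbf j$ tends to its value for the first anchor alone. For small rational $\gamma$, the same linear combination of $s_1n$ and $\mathbf j$ satisfies (1).

**Step 2: a sample at the breakpoint.** The regularized objective of the anchors is analytic near $w_*$. By the implicit function theorem, it has a critical point $w_\mu=(a_\mu,u_\mu)$, with $w_\mu\to w_*$ and Hessian $A_\mu\to A$ as $\mu\to0$.

Adjust the second coordinate of $x_0$ to obtain $x_\mu$ with $u_\mu\cdot x_\mu=z_0$. Put $n_\mu=(0,x_\mu)$. Consider the sample $(t,x_\mu)$, labeled so that its residual at $w_\mu$ is $\mu r$. Let $\varphi$ be its loss computed with $\sigma_+$ minus its loss computed with $\sigma_-$. Define

$$c_\mu=-\nabla\big(\varphi+\mu J[\varphi]\big)(w_\mu).$$

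Direct differentiation gives $\nabla\varphi(w_\mu)=\mu r\,a_\mu s_1n_\mu$. As $\mu\to0$, the function $\varphi$ converges with its derivatives to $t\varphi_1+\varphi_2$, where

$$\varphi_2=a\,s(u\cdot x_0)\Big[\tfrac a2(\sigma_++\sigma_-)(u\cdot x_0)-\sigma(z_0)\Big]$$

does not depend on $t$ or $r$. Hence

$$c_\mu/\mu\longrightarrow-rs_1n-t\,\mathbf j-\nabla J[\varphi_2](w_*).$$

Choose $(t,r)$ large so that the direction of this limit is close to that of $c$. For all small $\mu$, the triple $n_\mu,c_\mu,A_\mu$ then satisfies (1). Fix such a $\mu$, and rename the triple $n,c,A$.

**Step 3: two branches.** Give the new sample mass $\delta$ and the anchors total mass $1-\delta$. Shift its second $x$-coordinate so that its preactivation at $w_\mu$ is $z_0-\delta\varsigma$, where $\varsigma$ is chosen below. In the coordinates $w=w_\mu+\delta\omega$, it uses $\sigma_+$ when $n_\delta\cdot\omega>\varsigma$ and $\sigma_-$ otherwise, with $n_\delta\to n$.

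Each branch of $g$ is analytic in $(w,\delta)$. By first-order perturbation of a simple eigenvalue, their difference is $\delta(\varphi+\mu J[\varphi])+O(\delta^2)$. Thus the two branches $X_\pm^\delta$ of $-\bar p/\delta$ converge in $C^1$ on compact sets to

$$X_\pm(\omega)=-A\omega+c_\pm,\qquad c_+-c_-=c .$$

The vectors $c_\pm$ do not depend on $\varsigma$. By (1), we can choose

$$n^TA^{-1}c_+<\varsigma<n^TA^{-1}c_- .$$

The zero of each limiting field now lies strictly on the other field's side. Choose $R$ large and then $\delta$ small and rational. For some $\epsilon_0>0$, the following hold on $\|\omega\|\le2R$:

- Both fields point strictly inward where $\|\omega\|\ge R$.
- Each field has norm at least $\epsilon_0$ on its own closed side.
- We have $n_\delta\cdot(X_+^\delta-X_-^\delta)\ge\epsilon_0$.

**Step 4: non-convergence.** By Lemma 4.1, runs with $\|\omega_1\|<R$ and small $\tau$ remain in the ball of radius $2R$. Since $\alpha_k,\varepsilon_k\to0$, every sufficiently late step that stays on one side reduces $g$ by at least a fixed positive multiple of $\alpha_k$. As $g\ge0$ and $\sum_k\alpha_k=\infty$, the run cannot remain on one side. It crosses from the minus side to the plus side infinitely often.

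At such a crossing, $n_\delta\cdot X_-^\delta(\omega_k)\ge-o(1)$. For late crossings, it follows that $n_\delta\cdot X_+^\delta\ge\epsilon_0/2$ on a ball of fixed radius around $\omega_k$. The run therefore stays on the plus side while its step sizes accumulate to a fixed positive amount. During that stretch, $g$ falls by a fixed positive amount. This happens infinitely often, so $g(w_k)$ is not Cauchy. ∎

## B Constructed Data Sets

Here, we prove Theorem 4.2. We choose a small $\kappa$, then a small $\delta\le\kappa^2$, and finally a large integer $M\ge\delta^{-2}$ and a small $\mu$. Unless stated otherwise, implied constants depend only on $m,h,\xi$ and the fixed batch size, if there is one.

### B.1 The Data

After changing the sign of one coordinate, the network is

$$F(w,x)=c-a_0\sigma(u_0\cdot\bar x)+\sum_{i=1}^{m+1}a_i\sigma(u_i\cdot\bar x),\qquad \bar x=(x,1).$$

Indices $i,l$ run from $1$ to $m+1$, and $j$ runs from $0$ to $m+1$. Inputs have the form $x=(s,z)\in\mathbb R^m\times\mathbb R^{m+2}$.

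For $\omega=(\theta,t)\in\mathbb R^m\times(0,\infty)^{m+2}$ with $\|\theta\|<\frac12$, define weights $W(\omega)$ by

$$c=0,\qquad a_j=\delta t_j,\qquad u_j=\delta\,\ell_j(\theta)/t_j,\qquad \ell_j(\theta)=(\theta,e_j,0).$$

Their image $\mathcal M$ is a smooth manifold, on which

$$F(W(\omega),x)=\delta^2\Big[\sum_i\sigma(\theta\cdot s+z_i)-\sigma(\theta\cdot s+z_0)\Big].$$

Let $\nu_1,\dots,\nu_{m+1}\in\mathbb R^m$ be the vertices of a regular simplex with $\sum_i\nu_i=0$ and $\sum_i\nu_i\nu_i^T=I$. They have norm less than $1$, and any $m$ of them span $\mathbb R^m$. Let $z^i$ have entries $1$ in positions $0,i$ and $-1$ elsewhere. Let $\zeta^i$ have entries $0$ in positions $0,i$ and $-1$ elsewhere.

The data consist of the following groups, each containing $M$ samples.

- **Type I.** For each $z\in\{\pm1,\pm2\}^{m+2}$, take $M$ copies of $(0,z)$, with label $\delta^2[\sum_i\sigma(z_i)-\sigma(z_0)]$.
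- **Type II.** For each pair $l\ne i$, take $M$ copies of $(-\nu_l,z^i)$, with label $0$.
- **Type III.** For each $i$, take a cluster of $M$ inputs $\big(\delta^2n,\ \zeta^i-\delta^3r(e_0+e_i)\big)$, with label $0$. The unit vectors $n$ and thresholds $r\in[-5,5]$ are chosen in Section B.4.

Let $N_0$ be the number of groups, so that $N=N_0M$.

On $\mathcal M$, the gates of Types I and II are constant. On a point of cluster $i$, units $0$ and $i$ are both active if $n\cdot\theta/\delta>r$, and both inactive otherwise. All other units are inactive. Let $q_i(\theta)$ be the active fraction of this cluster.

Every point of $\mathcal M$ has zero loss. Moreover, if the gates are frozen at any point of $\mathcal M$, the residuals still vanish on all of $\mathcal M$, because the active units cancel on Types II and III. In particular, each output gradient $\nabla F_x$ is normal to $\mathcal M$.

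**Lemma B.1.** *At each point of $\mathcal M$, the output gradients of Types I and II span the normal space.*

*Proof.* Take a variation of the weights orthogonal to these gradients, and use $(c,a_j,a_ju_j)$ as coordinates. An input of Type I with all $z_j<0$ shows that $c$ does not vary. The Type I vectors $z$ with only $z_j>0$ affinely span $\mathbb R^{m+2}$. Hence the $z$-components and the bias component of $a_ju_j$ do not vary. Type II then shows that the $s$-components of $a_iu_i$ and $a_0u_0$ have equal variations. These conditions describe the tangent space. ∎

### B.2 The Penalty on the Manifold

Freeze the gates $\chi_j(x)$ at a point of $\mathcal M$. Along $\mathcal M$, the output gradient is $(1,\delta G_x(\omega))$. Up to sign, the block of $G_x$ for unit $j$ is

$$\chi_j(x)\big(\ell_j(\theta)\cdot\bar x/t_j,\ \ t_j\bar x\big).$$

The residuals vanish, so the nonzero eigenvalues of $H_B$ are those of

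$$\frac1b\mathbf 1\mathbf 1^T+\frac{\delta^2}{b}\big(G_x\cdot G_{x'}\big)_{x,x'\in B}.$$

The second term and its first derivatives in $\omega$ have operator norm $O(\delta^2)$, uniformly in $b$ and for $\omega$ in a fixed compact set. The leading eigenvector is therefore $\mathbf 1/\sqrt b+O(\delta^2)$. Consequently,

$$\rho_B=1+\delta^2\Big\|\frac1b\sum_{x\in B}G_x\Big\|^2+O(\delta^4),$$

and this expansion also holds after one differentiation in $\omega$.

Write $\mathbb E$ for the average over samples and $\beta_N=\frac{N-b}{b(N-1)}$. The variance formula for sampling without replacement gives

$$\mathbb E_B\Big\|\frac1b\sum_{x\in B}G_x\Big\|^2=\sum_j\Big[t_j^2\operatorname{tr}S_j+t_j^{-2}\,\ell_j(\theta)^TS_j\,\ell_j(\theta)\Big],$$

where

$$S_j=\beta_N\,\mathbb E[\chi_j\bar x\bar x^T]+(1-\beta_N)\,\mathbb E[\chi_j\bar x]\,\mathbb E[\chi_j\bar x]^T .$$

Put $\beta=1/b$ for a fixed batch size and $\beta=0$ for full batches. Replace $\beta_N$ by $\beta$. Also replace each point of cluster $i$ by the center $x^i=(0,\zeta^i)$, keeping its gates. These replacements change $S_j$ by $O(\delta^2)$.

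The new $S_j$ depends on the clusters only through $q=(q_i)$. Since $\ell_j(\theta)\cdot\bar x^i=0$ for $j\in\{0,i\}$, the quantity $Q_j(\theta)=\ell_j^TS_j\ell_j$ does not depend on $q$. Set $P_j(q)=\operatorname{tr}S_j$ and

$$\Phi(\omega;q)=\sum_j\big[t_j^2P_j(q)+t_j^{-2}Q_j(\theta)\big].$$

We have shown that, at $W(\omega)$,

$$\mathbb E_B\rho_B=1+\delta^2\Phi(\omega;q(\theta))+O(\delta^4), \tag{3}$$

$$DW^T\,\mathbb E_B\nabla\rho_B=\delta^2(\nabla_\omega\Phi)(\omega;q(\theta))+O(\delta^4). \tag{4}$$

The derivative in (4) holds $q$ fixed. This is why the objective and the dynamics can be separated.

### B.3 Linearization

Let $N_1=4^{m+2}/2$. Summing over Types I and II gives

$$\begin{aligned}
N_0\,\mathbb E[\chi_i\,\ell_i\cdot\bar x]&=\tfrac32N_1+m+\nu_i\cdot\theta,\\
N_0\,\mathbb E[\chi_i(\ell_i\cdot\bar x)^2]&=\tfrac52N_1+m+2\nu_i\cdot\theta+\|\theta\|^2-(\nu_i\cdot\theta)^2,\\
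N_0\,\mathbb E[\chi_0\,\ell_0\cdot\bar x]&=\tfrac32N_1+m(m+1),\\
N_0\,\mathbb E[\chi_0(\ell_0\cdot\bar x)^2]&=\tfrac52N_1+m(m+1)+m\|\theta\|^2 .
\end{aligned}$$

Thus $Q_j(0)>0$ and $\nabla Q_0(0)=0$. The gradients $\nabla Q_i(0)$ are a common positive multiple of $\nu_i$. Both $\nabla^2Q_0$ and $\sum_i\nabla^2Q_i$ are non-negative multiples of $I$.

The derivative $\partial P_j/\partial q_i$ vanishes unless $j\in\{0,i\}$. In those two cases,

$$N_0\frac{\partial P_j}{\partial q_i}=\beta\|\bar x^i\|^2+2(1-\beta)\,\mathbb E[\chi_j\,\bar x^i\cdot\bar x]>0 .$$

Indeed, Type I contributes $N_1/N_0$ to the expectation, because $\zeta^i_j=0$ and the other coordinates of $z$ are symmetric. The remaining contributions are non-negative, since $\zeta^i\cdot z^l+1\ge m-1$ and $\zeta^i\cdot\zeta^l+1>0$.

Let $q^*=(\frac12,\dots,\frac12)$, $t_j^*=(Q_j(0)/P_j(q^*))^{1/4}$ and $\omega^*=(0,t^*)$. By the symmetry of the simplex, the values of $t_i^*$, $\partial P_i/\partial q_i$ and $\partial P_0/\partial q_i$ at $q^*$ do not depend on $i$. Since $\sum_i\nu_i=0$, we have $\nabla_\omega\Phi(\omega^*;q^*)=0$.

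The induced metric is $DW^TDW=\delta^2\Sigma(\omega)$, where $\Sigma$ does not depend on $\delta$. At $\omega^*$ it is diagonal. Its $\theta$-block is $\sum_j(t_j^*)^{-2}I$, and its $t_j$-entry is $1+(t_j^*)^{-4}$. By (4), the tangential part of $-\mathbb E_B\nabla\rho_B$ gives $\omega$ the velocity

$$-\Sigma^{-1}\nabla_\omega\Phi+O(\delta^2).$$

Write $\omega=\omega^*+\delta(X,Y)$ and $q=q^*+\delta\phi$, with $X,Y,\phi$ bounded. Primes denote the resulting velocities. Up to errors $O(\delta)$, Taylor expansion gives

$$\begin{aligned}
X'&=-A_1X+A_2\sum_iY_i\nu_i,\\
Y_i'&=A_3\,\nu_i\cdot X-A_4Y_i-A_5\phi_i,\\
Y_0'&=-A_6Y_0-A_7\sum_i\phi_i .
\end{aligned} \tag{5}$$

Similarly,

$$\Phi(\omega;q)=\Phi(\omega^*;q^*)+\delta A_8\sum_i\phi_i+O(\delta^2). \tag{6}$$

The signs established above give $A_1\ge0$ and $A_2,\dots,A_8>0$. These constants depend only on $m$ and $\beta$.

Put $\Gamma=A_1+A_4$, and introduce

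$$V=-A_1X+A_2\sum_iY_i\nu_i,\qquad Z=X+V/\Gamma,\qquad Y_+=\sum_iY_i .$$

Then $(Z,V,Y_+,Y_0)$ is a linear coordinate system. We prescribe

$$\phi_i(X)=h(X)+\frac{\nu_i\cdot\big[(A_2A_3-A_1A_4)X-\kappa\Gamma\xi(X)\big]}{A_2A_5}. \tag{7}$$

Section B.4 realizes these functions up to errors $\kappa^2$ on $\|X\|\le3$. Substitute (7) in (5), and use $\sum_i\nu_i=0$, $\sum_i\nu_i\nu_i^T=I$ and $\delta\le\kappa^2$. Up to errors $O(\kappa^2)$, we obtain

$$\begin{aligned}
Z'&=\kappa\xi(X),& V'&=-\Gamma V+\kappa\Gamma\xi(X),\\
Y_+'&=-A_4Y_+-A_5(m+1)h(X),\qquad& Y_0'&=-A_6Y_0-A_7(m+1)h(X).
\end{aligned} \tag{8}$$

Choose $C_0$ large in terms of the constants above and the maxima of $\|\xi\|$ and $|h|$ on the ball of radius $3$. Consider the region

$$\|Z\|\le2,\qquad \|V\|\le2C_0\kappa,\qquad |Y_+|\le2C_0,\qquad |Y_0|\le2C_0 . \tag{9}$$

There $X=Z+O(\kappa)$, so $\|X\|\le3$ for small $\kappa$. Equations (3), (6) and (8) yield

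$$Z'=\kappa\big(\xi(Z)+O(\kappa)\big),\qquad \mathbb E_B\rho_B-K=g_*+\Lambda\big(h(Z)+O(\kappa)\big), \tag{10}$$

where $g_*=1-K+\delta^2\Phi(\omega^*;q^*)$ and $\Lambda=\delta^3A_8(m+1)$.

For small $\kappa$, each of the four quantities in (9) decreases at a rate bounded away from zero whenever it is at least half its bound. For $\|Z\|$, this follows from the inward condition on $\xi$ and compactness. For the others, it follows from the damping terms in (8). We also take $\kappa$ small enough that both $O(\kappa)$ errors in (10) are at most $\eta/2$.

### B.4 The Clusters

**Lemma B.2.** *Fix $\kappa>0$ and a continuous function $\phi$ on $\|X\|\le3$. For small $\delta$ and all sufficiently large $M$, there are $M$ pairs $(n,r)$, with $\|n\|=1$ and $|r|\le5$, such that for every $\|X\|\le3$:*

1. *The fraction with $n\cdot X>r$ is within $\delta\kappa^2$ of $\frac12+\delta\phi(X)$.*
2. *For $0\le\varrho\le1$, the fraction with $|n\cdot X-r|\le\varrho$ is at most $C(\varrho+1/M)$, where $C$ depends only on $\phi$ and $\kappa$.*

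*Proof.* Let $R_I$ be the distribution function of the uniform law on an interval $I\subset[-5,5]$. Approximate $\phi$ by a trigonometric polynomial. Each term is a function of one projection $n\cdot X$, and we approximate that function by a piecewise linear one. This gives a finite sum

$$\tilde\phi(X)=\sum_k c_k\big(2R_{I_k}(n_k\cdot X)-1\big)$$

within $\kappa^2/2$ of $\phi$. Constants are represented by $I=[-5,-4]$. Replacing $(n_k,I_k)$ by $(-n_k,-I_k)$ reverses the sign of a term, so we may assume $c_k>0$.

Take $\delta$ with $2\delta\sum_kc_k\le1$. For each $k$, use $\lfloor2\delta c_kM\rfloor$ pairs with direction $n_k$ and equally spaced thresholds in $I_k$. Divide the remaining pairs as equally as possible between $r=-5$ and $r=5$. The active fraction is $\frac12+\delta\tilde\phi(X)$ up to an error $C/M$. This proves the first claim, and equal spacing proves the second. ∎

We apply the lemma to each function in (7). This completes the data set, which does not depend on $\mu$.

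### B.5 Motion near the Manifold

Now fix $\kappa$ and $\delta$. From here on, implied constants may depend on them, but not on $M$ or $\mu$. We allow each input and label to be perturbed by at most $\mu^2$. Quantities evaluated at $W(\omega)$ continue to refer to the unperturbed data.

Near the compact part of $\mathcal M$ given by (9), write

$$w=W(\omega(w))+d(w),$$

with $d(w)$ normal to $\mathcal M$. These tubular coordinates are smooth, and

$$\nabla\tfrac12\|d\|^2=d,\qquad D\omega(w)=(DW^TDW)^{-1}DW^T+O(\|d\|). \tag{11}$$

Define $\pi(w)$ to be the coordinate $Z$ of $\omega(w)$.

At $W(\omega)$, the full Hessian is $H_*=\mathbb E[\nabla F_x\nabla F_x^T]$. It annihilates the tangent space. By Lemma B.1 and compactness, $H_*\succeq c_0I$ on the normal space, with $c_0>0$ independent of $M$. Let $C_2>0$ bound $\|\nabla\rho_B\|$ at these points, uniformly in $B$ and $M$, and put $C_1=2C_2/c_0$.

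Let $U$ be the set defined by (9) and $\|d\|\le2C_1\mu$. Let $U_0$ be the set on which all five quantities are strictly less than half their bounds. These sets have the images under $\pi$ and the zero-loss points required by the theorem.

**The loss.** Fix $w\in U$. Call a sample *regular* if its gates at $w$ agree with its gates at $W(\omega)$. Preactivations differ by $O(\mu)$ between these points. For small $\mu$, an irregular sample must therefore be a cluster point with $|n\cdot X-r|=O(\mu)$. By Lemma B.2, irregular samples form a fraction $O(\mu+1/M)$ of the data.

All residuals are $O(\mu)$ by Lipschitz continuity, so $f=O(\mu^2)$. A regular sample has residual $\nabla F_x\cdot d+O(\mu^2)$ and output gradient $\nabla F_x+O(\mu)$, where $\nabla F_x$ is evaluated at $W(\omega)$. Consequently,

$$\nabla f(w)=H_*d+\mu\,O(\mu+1/M). \tag{12}$$

**The penalty.** Let $e_c$ be the direction of the output bias. For any gates, a sample's Hessian at $w$ differs from $e_ce_c^T$ by at most $C\delta+O(\mu)$, with $C$ independent of $\delta$. We may take this to be at most $\frac14$. The same bound then holds for every batch. Since $(H_B)_{cc}=1$, Weyl's inequality proves (a), and $\rho_B\ge1>K$.

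On the ball of symmetric matrices of radius $\frac14$ around $e_ce_c^T$, the leading eigenvalue and its spectral projector are Lipschitz. Let $\iota_B$ be the irregular fraction of $B$. Both $H_B$ and $\nabla H_B$ differ from their values at $W(\omega)$ by $O(\mu+\iota_B)$, and hence so do $\rho_B$ and $\nabla\rho_B$. Averaging over batches and using (12), we obtain

$$\bar p(w)=H_*d+\mu\,\mathbb E_B\nabla\rho_B(W(\omega))+\mu\,O(\mu+1/M), \tag{13}$$

$$g(w)=\mu\big(\mathbb E_B\rho_B(W(\omega))-K\big)+\mu\,O(\mu+1/M). \tag{14}$$

**The iterates.** Since $DW^TH_*=0$, equations (11) and (13) show that $-\bar p/\mu$ gives $\omega$ the velocity computed in Section B.3, up to $O(\mu+1/M)$. For all sufficiently large $M$ and small $\mu$, equations (10) and (14) therefore prove (b). The four strict decrease conditions for (9) also persist.

Finally, where $\|d\|\ge C_1\mu$, equation (13) gives

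$$d\cdot\bar p\ge\mu\|d\|\big(c_0C_1-C_2-O(\mu+1/M)\big)>0 .$$

Lemma 4.1 thus applies to the five functions

$$\|Z\|^2,\qquad \frac{\|V\|^2}{(C_0\kappa)^2},\qquad \frac{Y_+^2}{C_0^2},\qquad \frac{Y_0^2}{C_0^2},\qquad \frac{\|d\|^2}{(C_1\mu)^2}.$$

Its conclusion, combined with the second inequality in (b), is (c). This proves Theorem 4.2. ∎
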